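# Mean Field Games of Controls with Dirichlet boundary conditions: population-dependent exit costs and superquadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a second-order mean field game of controls in a smooth bounded domain. An agent who reaches the boundary leaves the game and pays a cost depending on the distribution of those who remain. The running cost grows like $|\alpha|^r$ in the control.

For $r\ge2$ we prove the existence of a Nash equilibrium attaining both Dirichlet conditions, without compactness of the control set. We assume regular data, a coercivity inequality, and uniqueness of the optimal control and of the instantaneous fixed point. No smallness is required.

For $1<r<2$ the Hamiltonian is superquadratic and the value function can detach from the exit cost. We still obtain a feedback equilibrium of the game stopped at the first hitting time. Here the control is additive and unconstrained, and departures must not raise the exit cost. The running cost is strictly convex, monotone in the law of the controls, and obeys growth bounds uniform in that law. The key estimate shows that the gradient of the value function is bounded along almost every optimal trajectory. Under further monotonicity assumptions the equilibrium is unique.

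## 1. Introduction

**Context and literature review.** Mean field games [14, 20] describe Nash equilibria of large populations. In a mean field game of controls [7, 10], each agent reacts to the joint law of the states and the controls. Without a boundary, Kobeissi [15, 16] proved existence for Hamiltonians of power growth, under monotonicity or contraction hypotheses. Horst and Sato [13] treat separable costs of quadratic growth in a probabilistic weak formulation.

In models of evacuation, default or exhaustion of resources, agents are absorbed at a boundary [5, 6, 11]. Exit rewards depending on the rank of arrival are studied in [2], in one dimension and without interaction through the controls.

Two works are closest to ours. Bongini and Salvarani [3] state an existence theorem for system (1.1) below. They assume a compact control set, a monotone Lagrangian, and a small Lipschitz constant for the optimal control, and they leave uniqueness aside. Graber and Rosengartner [12] obtain existence and uniqueness with unbounded controls. Their exit cost is zero, and their boundary gradient estimate requires at most quadratic growth of the Hamiltonian.

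The latter restriction reflects a real obstruction. For a single superquadratic Hamilton–Jacobi equation, the gradient may blow up on the boundary and the Dirichlet condition may be lost [1, 19, 23]. For the game, this means that a control of finite cost can touch the boundary and return inside, or make a positive mass leave at a single instant. Exit times and exit costs are then unstable under limits.

**Aim of the paper and main contributions.** We study the system

$$
\begin{cases}
\partial_tu+\sigma\Delta u-H(t,x,Du;\mu_t)=0&\text{in }(0,T)\times\Omega,\\
\partial_tm-\sigma\Delta m-\operatorname{div}\big(D_pH(t,x,Du;\mu_t)\,m\big)=0&\text{in }(0,T)\times\Omega,\\
\mu_t=(\mathrm{Id},\alpha^*(t,\cdot,Du(t,\cdot);\mu_t))_\sharp m_t&\text{in }(0,T),\\
m_0=\overline m,\quad u(T,x)=\psi(T,x,m_T)&\text{in }\Omega,\\
m=0,\quad u(t,x)=\psi(t,x,m_t)&\text{on }(0,T)\times\partial\Omega.
\end{cases}\tag{1.1}
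$$

Our main contribution is an existence theorem for every superquadratic growth exponent, under the structural Assumptions (S) of Section 2. The condition on $u$ then reads $u\le\psi$, with equality where agents exit. We know of no earlier existence result for (1.1) in this range. The proof rests on the estimate

$$\mathbb P\Big(\sup_{t<\tau}|Du(t,X_t)|>R\Big)\le C/R$$

along the equilibrium trajectories, where $\tau$ is the exit time.

Two intermediate steps have known counterparts for the model equation $u_t-\Delta u=|Du|^q$: a gradient bound in terms of the distance to the boundary [24], and the fact that tangential derivatives are of lower order [8]. In our setting the coefficients and boundary data depend on the unknowns, so their time regularity is not known in advance. We therefore argue through the adjoint process of the control problem.

Our second contribution concerns Hamiltonians of at most quadratic growth. Under Assumptions (B), we remove the compactness and smallness hypotheses of [3] while keeping a population-dependent exit cost, which [12] does not allow. The difficulty is that the boundary gradient depends on the time regularity of $\psi(t,x,m_t)$, which depends on the outflow, which depends again on the gradient.

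Finally, we prove uniqueness for a class of monotone games with population-dependent exit costs. We also show that, for every $r<2$, the pointwise boundary condition fails for suitable data.

**Derivation of the model.** Fix flows $\mu$ and $m$. An agent starting from $x\in\Omega$ at time $t$ follows

$$dX_s=b(s,X_s,a_s;\mu_s)\,ds+\sqrt{2\sigma}\,dW_s$$

until $\tau=\zeta\wedge T$. Here $\zeta$ is the first hitting time of $\partial\Omega$, with $\zeta=\infty$ if there is none up to time $T$. An *admissible control* is a weak solution of this equation with $a$ progressively measurable, $A$-valued, and $\mathbb E\int_t^\tau|a_s|^rds<\infty$. Its cost is

$$J(t,x,a)=\mathbb E\Big[\int_t^\tau\mathcal L(s,X_s,a_s;\mu_s)\,ds+\psi(\tau,X_\tau,m_\tau)\Big].$$

The Hamiltonian is

$$H(t,x,p;\nu)=\sup_{\alpha\in A}\{-p\cdot b(t,x,\alpha;\nu)-\mathcal L(t,x,\alpha;\nu)\},\tag{1.2}$$

and $\alpha^*$ denotes the maximizer. At a Nash equilibrium, $\mu_t$ is the law of the optimal state and control on the event $\{\zeta>t\}$, and $m_t$ is its first marginal.

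**Structure of the paper.** Section 2 states the assumptions and results, Section 3 proves them, and Section 4 gives examples. The Appendix collects the classical tools we use.

## 2. Preliminaries and main assumptions

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let $\sigma,T>0$. Put $Q_T=(0,T)\times\Omega$ and $\Sigma_T=[0,T]\times\partial\Omega$. We write $\mathcal W=\bigcap_{n<\infty}W^{2,1}_n$ for the intersection of the parabolic Sobolev spaces.

Fix a smooth function $\rho$ on $\mathbb R^d$, with bounded derivatives and $|D\rho|\le1$, which is positive in $\Omega$ and equals the signed distance to $\partial\Omega$ near $\partial\Omega$. Thus $D\rho$ is the inward normal on $\partial\Omega$.

The control set $A\subseteq\mathbb R^d$ is closed and contains $0$. Fix $r>1$ and let $q=r/(r-1)$. We denote by $\mathcal M_1(E)$ the positive measures on $E$ of mass at most one, with the bounded Lipschitz distance $\mathbf d$. Set

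$$\Lambda(\nu)=\int|\alpha|^rd\nu,\qquad \mathcal M=\{\nu\in\mathcal M_1(\overline\Omega\times A):\Lambda(\nu)<\infty\},\qquad \|m\|_*=\sup_{\|\phi\|_{C^2(\overline\Omega)}\le1}\int\phi\,dm.$$

**Assumptions (B).** There is $C_0>0$ such that the following hold.

**(B1)** $\overline m$ is a Lipschitz probability density on $\overline\Omega$ vanishing on $\partial\Omega$.

**(B2)** The function $\psi:[0,T]\times\overline\Omega\times\mathcal M_1(\overline\Omega)\to\mathbb R$ satisfies
$$\|\psi(t,\cdot,m)\|_{C^2}\le C_0,\qquad|\psi(t,x,m)-\psi(s,x,m')|\le C_0(|t-s|+\|m-m'\|_*).$$

**(B3)** The functions $b,\mathcal L,D_xb,D_x\mathcal L$ are Borel on $[0,T]\times\overline\Omega\times A\times\mathcal M$ and continuous in $(t,x,\alpha)$. They are jointly continuous when $\nu$ is restricted to measures carried by any fixed compact set. Moreover $|b|\le C_0(1+|\alpha|)$, $|D_xb|\le C_0$, and
$$\mathcal L\ge C_0^{-1}|\alpha|^r-C_0(1+\Lambda(\nu)),\qquad|\mathcal L|+|D_x\mathcal L|\le C_0(1+|\alpha|^r+\Lambda(\nu)).\tag{2.1}$$

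**(B4)** The maximizer $\alpha^*(t,x,p;\nu)$ in (1.2) is unique.

**(B5)** For every $t$, every $p\in C(\overline\Omega;\mathbb R^d)$ and every density $m\in\mathcal M_1(\overline\Omega)$, at most one $\nu\in\mathcal M$ satisfies
$$\nu=(\mathrm{Id},\alpha^*(t,\cdot,p(\cdot);\nu))_\sharp m.\tag{2.2}$$

**(B6)** For every $t$ and $\nu\in\mathcal M$,
$$\int\mathcal L(t,\cdot,\cdot;\nu)\,d\nu-\sup_x\mathcal L(t,x,0;\nu)^+\ge C_0^{-1}\Lambda(\nu)-C_0.$$

The Lasry–Lions inequality is

$$\int\big(\mathcal L(t,x,\alpha;\nu^1)-\mathcal L(t,x,\alpha;\nu^2)\big)\,d(\nu^1-\nu^2)\ge0.\tag{2.3}$$

We say that **(M)** holds if $b=b_0(t,x;\nu)+b_1(t,x,\alpha)$ and (2.3) holds whenever $\nu^1,\nu^2\in\mathcal M$ have the same first marginal. By Lemma 3.1, (M) implies (B5), and (2.3) for all pairs implies (B6).

**Assumptions (S).** These are used only when $1<r<2$.

**(S1)** $A=\mathbb R^d$, $\mathcal L$ is strictly convex in $\alpha$, and (M) holds with $b_1=\alpha$.

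**(S2)** The bounds (2.1) hold with $\Lambda(\nu)$ deleted, and $b,\mathcal L$ are jointly continuous on each set $\{\Lambda(\nu)\le R\}$.

**(S3)** $\psi(t,x,m)\le\psi(t,x,m+m')$ whenever $m'\ge0$ is carried by $\partial\Omega$ and $m,\,m+m'\in\mathcal M_1(\overline\Omega)$.

Condition (S3) says that removing agents who have reached the boundary does not raise the exit cost.

Given a triple $(u,m,\mu)$, we always write

$$\alpha(t,x)=\alpha^*(t,x,Du;\mu_t),\quad B=b(t,x,\alpha;\mu_t),\quad\ell=\mathcal L(t,x,\alpha;\mu_t),\quad g(t,x)=\psi(t,x,m_t),$$

and $\mathcal A=\partial_t+\sigma\Delta+B\cdot D$.

**Definition 2.1.** Let $u\in C(\overline Q_T)$, with $Du$ and $D^2u$ continuous on $[0,T)\times\Omega$. Let $m\in C([0,T];L^1(\Omega))$, and let $\mu:[0,T]\to\mathcal M$ be Borel with $\int_0^T\Lambda(\mu_t)dt<\infty$. The triple is a *solution* of (1.1) if:

1. The first equation holds for every $x\in\Omega$ after integration in time, and the third holds for a.e. $t$.
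2. The feedback $\alpha$ is locally bounded in $[0,T]\times\Omega$ and defines an admissible control from every $(t,x)$. Denote by $\mathbb P_{t,x}$ the law of the stopped trajectory, and let $\mathbb P=\int\mathbb P_{0,x}\,\overline m(x)dx$. Then $m_t$ is the density of $\mathbb P(X_t\in\cdot\,,\ \zeta>t)$.
3. We have $u(T,\cdot)=g(T,\cdot)$ and $u\le g$ on $\Sigma_T$. Moreover $u(\tau,X_\tau)=g(\tau,X_\tau)$ almost surely under every $\mathbb P_{t,x}$.

A solution is *regular* if, in addition:

- $u\in\mathcal W(Q_T)$ and $u=g$ on $\Sigma_T$;
- $m$ is Hölder continuous on $\overline Q_T$ and vanishes on $\Sigma_T$;
- $\mu$ is continuous, with supports in a fixed compact set.

The law $\mathbb P_{t,x}$ is unique, by localization and Girsanov's theorem. By Itô's formula, item 2 gives the Fokker–Planck equation against smooth test functions vanishing on $\Sigma_T$, which is the usual weak form of the condition $m=0$. For a regular solution, $\partial_tu$ is also continuous in $Q_T$.

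We write $\mathbb Q_{t,x}$ and $\mathbb Q$ for the corresponding laws with zero drift.

**Theorem 2.2 (Existence of Nash equilibria).** *Let Assumptions (B) hold.*

*(a) If $r\ge2$, system (1.1) has a regular solution.*

*(b) If $1<r<2$ and Assumptions (S) hold, system (1.1) has a solution such that $\mathbb P\ll\mathbb Q$ and, for all $R>0$,*

$$|Du|\le C\rho^{1-r},\qquad|\alpha|\le\frac C\rho,\qquad\mathbb P\Big(\sup_{t<\tau}|Du(t,X_t)|>R\Big)\le\frac CR.\tag{2.4}$$

*Every solution is a Nash equilibrium: $u$ is the value function and $\alpha$ is an optimal feedback.*

**Theorem 2.3 (Uniqueness and boundary behavior).** *Let Assumptions (B) hold.*

*(a) Suppose that $b$ does not depend on $\nu$, that (2.3) holds for all pairs, and that*
$$\psi=\psi_0(t,x)+\theta\,m(\overline\Omega)+\psi_1(x,m),\qquad\theta\ge0.$$
*Suppose also that $\psi_1=0$ for $x\in\partial\Omega$ and that $\int(\psi_1(\cdot,m)-\psi_1(\cdot,m'))\,d(m-m')\ge0$ for all $m,m'$. Then, for any $r>1$, there is at most one solution, up to a null set of times for $\mu$.*

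*(b) Suppose that (M) holds with $b_1=\alpha$, and that $\psi=\Psi(t,x,\int\phi(x,y)\,m(dy))$ with $\Psi$ and the vector-valued $\phi$ smooth. Suppose that $\mathcal L,H,D_pH,D_xD_pH,D_p^2H$ are Hölder continuous in all variables when $\alpha$, $p$ and the support of $\nu$ stay bounded. Then for every regular solution there is $\beta>0$ such that*
$$u,m\in C^{2+\beta,1+\beta/2}([t_1,t_2]\times\overline\Omega)\qquad\text{for }0<t_1<t_2<T.$$

*(c) Suppose that $1<r<2$ and (S) holds. There is $C_*$ such that, if $\mathcal L$ is replaced by $\mathcal L-\kappa$ with $\kappa>0$, every solution satisfies*
$$u(t,\cdot)<g(t,\cdot)\ \text{ on }\partial\Omega\quad\text{and}\quad\int_\Omega m_t=1\qquad\text{for }0\le t<T-C_*/\kappa.$$
*In particular, there is no regular solution for large $\kappa$.*

**Remark 2.4.** If $A$ is compact, one may take $r=2$. The growth bounds and (B6) then follow from the continuity in (B3). Neither the smallness condition in (A6) of [3] nor its hypothesis (A7) is needed.

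Our assumptions are not formally weaker than those of [3], since we ask for (B1), (B2) and one derivative in $x$. Some conditions like the first two are necessary: a solution of class $C^{2+\beta,1+\beta/2}(\overline Q_T)$ forces $\overline m=0$ on $\partial\Omega$ and a terminal cost of class $C^{2+\beta}$. We do not claim this regularity at $t=0,T$, where it needs further compatibility conditions. We do not know whether (S2) or (S3) can be dropped.

## 3. Existence of Nash equilibria

Assumptions (B) are in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $C_0,r,\sigma,T,\Omega,\overline m$. The facts (L1)–(L4) are stated in the Appendix.

### 3.1 The map $\Gamma$ and the control problem

Comparing $\alpha^*$ with $0$ in (1.2) and using Young's inequality gives

$$|\alpha^*|^r+|H|\le C(1+|p|^q+\Lambda(\nu)).\tag{3.1}$$

By (B4), $\alpha^*$ is then continuous when the supports of the measures stay in a fixed compact set. By the envelope theorem, $H$ is $C^1$ in $(x,p)$, with

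$$D_pH=-b(t,x,\alpha^*;\nu),\qquad|D_xH|\le C(1+|p|+|\alpha^*|^r+\Lambda(\nu)).\tag{3.2}$$

The next lemma adapts arguments of [7, 16]. That equal first marginals suffice was observed in [16]; see also [21].

**Lemma 3.1.** *Under (M), equation (2.2) has at most one solution in $\mathcal M$, for any Borel $p:\Omega\to\mathbb R^d$. If (2.3) holds for all pairs, then (B3) implies (B6), after enlarging $C_0$.*

*Proof.* Let $\nu^i=(\mathrm{Id},a_i)_\sharp m$, $i=1,2$, be solutions. Adding the two optimality inequalities cancels the drift terms and gives

$$\mathcal L(a_1;\nu^1)-\mathcal L(a_1;\nu^2)-\mathcal L(a_2;\nu^1)+\mathcal L(a_2;\nu^2)\le0.$$

The inequality is strict where $a_1\ne a_2$. By (2.3), the integral of the left side against $m$ is nonnegative. Hence $a_1=a_2$ $m$-a.e.

For the second statement, apply (2.3) with $\nu^1=\nu$, first with $\nu^2=0$ and then with $\nu^2=\delta_{(x,0)}$. In both cases $\Lambda(\nu^2)=0$. By (2.1), both $\int\mathcal L(\cdot;\nu)d\nu$ and $\int\mathcal L(\cdot;\nu)d\nu-\mathcal L(t,x,0;\nu)$ are at least $c\Lambda(\nu)-C$. ∎

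**Lemma 3.2.** *For $t,p,m$ as in (B5), equation (2.2) has a unique solution $\nu=\Gamma(t,p,m)$, and*

$$\Lambda(\nu)\le C\Big(1+\int|p|^qm\,dx\Big).\tag{3.3}$$

*Its support is bounded in terms of $\|p\|_\infty$. The map $\Gamma$ is continuous in $(t,p,m)$, for the uniform norm on $p$ and the $L^1$ norm on $m$.*

*Proof.* Let $\nu$ be a solution. Compare $\alpha^*$ with $0$, integrate against $m$, and use (B6). This gives $c\Lambda(\nu)-C\le C\int|p|(1+|\alpha|)d\nu$, and (3.3) follows. The support bound follows from (3.1).

Let $\Phi(\nu)$ be the right side of (2.2), and take $R$ larger than the right side of (3.3). By (3.1), there is $R'$ such that $|\alpha^*(t,x,p(x);\nu)|\le R'$ when $\Lambda(\nu)\le R$. Consider the compact convex set of measures with $\Lambda\le R$ carried by $\{|\alpha|\le R'\}$. The map

$$\nu\mapsto\theta(\nu)\Phi(\nu),\qquad\theta(\nu)=\frac R{\max\{R,\Lambda(\Phi(\nu))\}},$$

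sends this set continuously into itself, so it has a fixed point $\nu$. This $\nu$ solves (2.2) for the density $\theta(\nu)m$. Hence $\Lambda(\nu)<R$ by (3.3), which forces $\theta(\nu)=1$.

Along convergent data, the solutions are carried by one compact set and every limit point solves (2.2). Continuity follows from (B5). ∎

**Lemma 3.3.** *Let $(u,m,\mu)$ have the regularity of Definition 2.1 and satisfy its item 1. Put*

$$\mathcal G(s,y,a)=H(s,y,Du;\mu_s)+Du\cdot b(s,y,a;\mu_s)+\mathcal L(s,y,a;\mu_s).$$

*Then $\mathcal G\ge0$, with equality only at $a=\alpha(s,y)$. Every admissible control satisfies*

$$J(t,x,a)-u(t,x)=\mathbb E\int_t^\tau\mathcal G(s,X_s,a_s)\,ds+\mathbb E\,(g-u)(\tau,X_\tau).\tag{3.4}$$

*In particular, every solution is a Nash equilibrium.*

*Proof.* The first statement is (B4). By (3.1), $\partial_tu\in L^1_t(C_x)$ locally in $[0,T)\times\Omega$. After mollifying in time, Itô's formula therefore applies up to $\tau_\delta\wedge(T-\delta)$, where

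$$\tau_\delta=\inf\{s\ge t:\rho(X_s)\le\delta\}\wedge T.$$

Let $\delta\to0$. Use dominated convergence for $u$ and $\mathcal L$, and monotone convergence for $\mathcal G$. ∎

**Lemma 3.4.** *Let $m$ be the density of the killed diffusion with initial law $\overline m$ and Borel drift $B$, where $|B|\le N$ and $N\ge1$. For $0\le t<t+h\le T$, let $e=\mathbb P(X_\zeta\in\cdot\,,\ t<\zeta\le t+h)$. Then, for every $\gamma\in(0,1)$,*

$$\|m_{t+h}+e-m_t\|_*\le C\int_t^{t+h}\Big(1+\int|B|m_s\Big)ds,\qquad e(\partial\Omega)\le C_\gamma(N^2h)^\gamma.\tag{3.5}$$

*Proof.* The first bound is Itô's formula for $\phi(X_{s\wedge\tau})$.

For the second, we may assume $h\le N^{-2}$. Let $t_0=(t-N^{-2})^+$ and condition on $X_{t_0}$. The Girsanov density on $[t_0,t+h]$ has moments of every order bounded independently of $N$. By (L3), the driftless probability of exiting during $(t,t+h]$ is at most $CN^2h$ if $t_0>0$. If $t_0=0$, it is at most $Ch$ after integration against $\overline m$. Hölder's inequality concludes. ∎

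We now introduce the adjoint process of the stochastic maximum principle. Write

$$P_s=Du(s,X_s),\qquad F=D_xH(t,x,Du;\mu_t).$$

**Lemma 3.5.** *Let $u\in\mathcal W(Q_T)$ solve the first equation of (1.1), with $\mu$ continuous and of uniformly bounded support. Then $Du\in\mathcal W$ locally in $[0,T)\times\Omega$, so $D^2u$ is continuous there. Moreover $\mathcal A\,Du=F$, and $P_{s\wedge\tau}-\int_t^{s\wedge\tau}F$ is a bounded martingale under $\mathbb P_{t,x}$.*

*Proof.* The spatial gradient of $H(t,x,Du;\mu_t)$ is $F-D^2u\,B$, which lies in every $L^n$ with $n<\infty$. Differentiate the equation and apply the interior estimates of (L1). The Itô–Krylov formula gives a local martingale on $[t,\tau)$. It is bounded and continuous up to $\tau$, because $F$ is bounded and $Du\in C(\overline Q_T)$. ∎

### 3.2 A priori estimates for $r\ge2$

**Proposition 3.6.** *If $r\ge2$, every regular solution satisfies $\|Du\|_\infty\le C$.*

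*Proof.* Put $N=2+\|Du\|_\infty$ and $k(t)=1+\Lambda(\mu_t)$. Since $q\le2$, (3.1) and (3.3) give $k\le CN^2$ and $|B|\le CN$. Below, $o(\cdot)$ refers to $N\to\infty$ and is uniform over solutions.

*Step 1: energy and entropy.* As in [16], we compare with the zero control. By Lemma 3.3,

$$\int_0^T\!\!\int\mathcal L(t,\cdot,\cdot;\mu_t)\,d\mu_t\,dt\le\int_0^T\sup_x\mathcal L(t,x,0;\mu_t)^+dt+C.$$

So $\int_0^Tk\le C$ by (B6). The same comparison from $(t,x)$, together with (2.1), bounds $|u|$ and $\mathbb E_{t,x}\int_t^\tau|\alpha|^r$. Since $\mathcal Au^2=2\sigma|Du|^2-2u\ell$, we obtain

$$\|u\|_\infty+\mathbb E_{t,x}\int_t^\tau\big(|\alpha|^r+|P_s|^2\big)ds\le C.\tag{3.6}$$

As $r\ge2$, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ satisfies $\frac1{4\sigma}\mathbb E\int_0^\tau|B|^2\le C$. The entropy inequality gives $\mathbb P(E)\le C/\log(1+1/\mathbb Q(E))$ for every event $E$. By (L3), there is a bounded nondecreasing function $\omega$, depending only on the data, such that $\omega(0+)=0$ and

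$$\mathbb P(t<\zeta\le t+h)\le\omega(h).\tag{3.7}$$

*Step 2: $\|k\|_\infty=o(N^2)$.* Lemma 3.5, (3.2), (3.6) and Gronwall's lemma give

$$|Du(t,x)|\le C\big(1+\mathbb E_{t,x}|P_{s\wedge\tau}|\big),\qquad s\ge t.\tag{3.8}$$

Integrate against $m_t$. For $s\in[t,t+h]$, (3.7) and the bound $|Du(T,\cdot)|\le C$ yield

$$\int|Du(t)|m_t\le C\big(1+\mathbb E[|P_s|\mathbf 1_{s<\tau}]+N\omega(h)\big).$$

Average over $s$, use (3.6), and take $h=1/N$. This gives

$$\int|Du(t)|m_t\le C\big(\sqrt N+N\omega(1/N)\big)=o(N).$$

By (3.3), $k(t)\le C(1+N\int|Du(t)|m_t)=o(N^2)$.

*Step 3: the exit cost.* We have $\int|B|m_t\le Ck(t)^{1/2}$. By (B2), (3.5) and (3.7), the function $g$ admits the modulus of continuity in time

$$\omega_g(h)=C\min\{Nh,\sqrt h\}+C\min\{\omega(h),(N^2h)^{3/4}\}.$$

Substituting $z=N^2h$ and using dominated convergence,

$$\int_0^{2T}\frac{\omega_g(h)}{h^{3/2}}dh\le C\log N+CN\int_0^\infty\min\{\omega(z/N^2),z^{3/4}\}\frac{dz}{z^{3/2}}=o(N).\tag{3.9}$$

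*Step 4: the boundary gradient.* By (3.1), $|\partial_tu+\sigma\Delta u|\le C(|Du|^2+k)$. For a large fixed $\lambda$, both functions $w=e^{\pm\lambda u}$ therefore satisfy $\partial_tw+\sigma\Delta w\ge-Ck$. They equal $e^{\pm\lambda g}$ on $\Sigma_T$ and at $t=T$.

Apply Itô's formula under $\mathbb Q_{t,x}$ to $w$ and to the $C^2$ function $e^{\pm\lambda g(t,\cdot)}$. Using both signs,

$$|u-g|(t,x)\le C\,\mathbb E^{\mathbb Q_{t,x}}\Big[\omega_g(\tau-t)+\int_t^\tau k\Big].$$

By (L3) and a dyadic decomposition of $\tau-t$, the right side is at most

$$C\rho(x)\Big(\int_0^{2T}\frac{\omega_g(h)}{h^{3/2}}dh+\int_t^T\frac{k(s)}{\sqrt{s-t}}ds\Big).$$

The last integral is at most $C\|k\|_{L^1}^{1/2}\|k\|_\infty^{1/2}=o(N)$. With (3.9), we find $|Du|\le C+o(N)$ on $\Sigma_T$. Now (3.8) with $s=T$ gives $N\le C+o(N)$, so $N\le C$. ∎

### 3.3 A priori estimates for $1<r<2$

In this subsection (S) holds. For $\varepsilon\in(0,1]$ put $\mathcal L_\varepsilon=\mathcal L+\varepsilon|\alpha|^2$. By (S1), (S2) and Lemma 3.1, the modified data satisfy (B) with exponent $2$ and a constant depending on $\varepsilon$.

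Let $(u,m,\mu)$ be a regular solution for these data. **All constants below are independent of $\varepsilon$.**

Put $f(s)=s^{r-1}+\varepsilon s$, so that

$$\theta^{r-1}f(s)\le f(\theta s)\le\theta f(s)\qquad\text{for }\theta\ge1.\tag{3.10}$$

The vector $-Du$ is a subgradient of $\mathcal L_\varepsilon$ at $\alpha$. Convexity and (S2) give

$$|Du|\le C(1+f(|\alpha|)),\qquad-Du\cdot\alpha\ge c|\alpha|f(|\alpha|)-C,\qquad f(|\alpha|)\le C(1+|Du|).\tag{3.11}$$

Also $|F|\le C(1+|Du|+|\alpha|^r)$. Hence there are constants $R_0,C_1$ and $c_0\in(0,1]$ such that, wherever $|Du|\ge R_0$,

$$|\alpha|\ge1,\qquad|Du|\le Cf(|\alpha|),\qquad-Du\cdot\alpha\ge c_0|Du||\alpha|,\qquad|F|\le C_1|\alpha||Du|.\tag{3.12}$$

Comparison with the zero control bounds $|u|$ and $\mathbb E_{t,x}\int_t^\tau|\alpha|f(|\alpha|)$. Using (3.11) and $f(s)\le2s$ for $s\ge1$, we get

$$\|u\|_\infty+\mathbb E_{t,x}\int_t^\tau\big(|\alpha|^r+|P_s||\alpha|+|P_s|^2+|F|\big)ds\le C.\tag{3.13}$$

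We shall express every estimate through the one-sided quantity

$$K=2+\sup_{Q_T}\frac{(u-g)^+}\rho<\infty$$

and the speed $v\ge1$ defined by $f(v)=K$. We first show that a large drift must point away from the boundary.

**Lemma 3.7.** *We have*

$$\mathbb E_{t,x}|P_\tau|\le C\big(K+|Du(t,x)|\big).\tag{3.14}$$

*There are $c_1>0$ and $C_2\ge R_0$ such that $B\cdot D\rho\ge c_1|\alpha|$ wherever $|Du|\ge C_2K$. Consequently*

$$c_1|\alpha|\le\mathcal A\rho+Cv\quad\text{in }Q_T.\tag{3.15}$$

*Proof.* Let $\eta=(c_0/4)^2$. Lemma 5.1 provides a process $Y$, with $Y_t=0$, so small that $\widetilde X=X-Y$ satisfies

$$d\widetilde X_s=(B+\xi_s)\,ds,\qquad\mathbb E_{t,x}\int_t^\tau|\xi_s|^2ds\le C,\qquad|D\rho(\widetilde X_s)-D\rho(X_s)|\le\eta.$$

The paths of $\widetilde X$ are absolutely continuous. The drift of $P_s\cdot D\rho(\widetilde X_s)$ therefore contains no second derivative of $u$. It equals

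$$F\cdot D\rho(\widetilde X_s)+P_s\cdot D^2\rho(\widetilde X_s)(B+\xi_s).$$

Lemma 3.5 and (3.13) give

$$Du(t,x)\cdot D\rho(x)\le\mathbb E_{t,x}\big[P_\tau\cdot D\rho(\widetilde X_\tau)\big]+C,\qquad|Du(t,x)|\le\mathbb E_{t,x}|P_\tau|+C.\tag{3.16}$$

If $\tau=T$, then $|P_\tau|\le C$. Otherwise $P_\tau=Dg+\kappa D\rho(X_\tau)$ for some real $\kappa\le K$, and $1-\eta\le D\rho(X_\tau)\cdot D\rho(\widetilde X_\tau)\le1$. Treating the two signs of $\kappa$ separately, we find in all cases

$$(1-\eta)|P_\tau|+P_\tau\cdot D\rho(\widetilde X_\tau)\le2K+C.$$

Take expectations. The first inequality in (3.16) gives (3.14), and the two together give

$$(1-\eta)|Du|+Du\cdot D\rho\le CK.$$

Suppose $|Du|\ge C_2K$ with $C_2$ large, and put $e=Du/|Du|$. Then $e\cdot D\rho\le-1+2\eta$, so $|e+D\rho|\le2\sqrt\eta=c_0/2$. By (3.12),

$$\alpha\cdot D\rho=-\alpha\cdot e+\alpha\cdot(e+D\rho)\ge\tfrac12c_0|\alpha|.$$

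Since $b_0$ is bounded and $|\alpha|\ge c|Du|$, enlarging $C_2$ gives $B\cdot D\rho\ge c_1|\alpha|$ with $c_1=c_0/4$.

Where $|Du|<C_2K$, we have $|\alpha|\le Cv$ by (3.10) and (3.11). This proves (3.15). ∎

**Lemma 3.8.** *We have*

$$|Du|\le C\big(K+f(1/\rho)\big),\qquad|\alpha|\le C(v+1/\rho).\tag{3.17}$$

*Moreover, for every $R>0$,*

$$\mathbb P_{t,x}\Big(\sup_{s\le\tau}|P_s|\ge R\Big)\le\frac{C(K+1/\rho(x))}R,\qquad\mathbb P\Big(\sup_{s\le\tau}|P_s|\ge R\Big)\le\frac{CK}R.\tag{3.18}$$

*Proof.* Let $\lambda=2C_1/c_1$. For a constant $M$ to be chosen, define

$$V=\varphi(\rho),\qquad\varphi(\rho)=Me^{-\lambda\rho}\big(K+f(1/\rho)\big),\qquad\chi=\frac{(r-1)\rho^{-r}+\varepsilon\rho^{-2}}{K+f(1/\rho)}\in(0,1/\rho].$$

Direct differentiation gives

$$-\frac{\varphi'}\varphi=\lambda+\chi,\qquad0\le\frac{\varphi''}\varphi\le\lambda^2+2\lambda\chi+\frac{2\chi}\rho\le(\lambda+\chi)\Big(\lambda+\frac2\rho\Big).$$

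Put $z=|Du|/V$ and $U=\{z>1\}$. The function $z$ is continuous on $\overline Q_T$ and vanishes on $\Sigma_T$. For large $M$ we also have $z(T,\cdot)<1$, so $\overline U$ is a compact subset of $[0,T)\times\Omega$.

For large $M$ we have $|Du|\ge C_2K$ on $U$. By (3.10) and (3.12), also $|\alpha|\ge cM/\rho$ there. Enlarging $M$ again, Lemma 3.7 gives on $U$

$$-\frac{\mathcal AV}V\ge(\lambda+\chi)\Big(c_1|\alpha|-C-\sigma\lambda-\frac{2\sigma}\rho\Big)\ge\frac{\lambda c_1}2|\alpha|=C_1|\alpha|.$$

By convexity of the norm and (3.12), $\mathcal A|Du|\ge-|F|\ge-C_1|\alpha||Du|$ on $U$. Hence

$$\mathcal Az+2\sigma\frac{DV}V\cdot Dz=\frac{\mathcal A|Du|}V-z\frac{\mathcal AV}V\ge0\quad\text{in }U.$$

Start the diffusion with drift $B+2\sigma DV/V$ at a point of $U$ and stop it when it leaves $U$, where $z=1$. The Itô–Krylov formula gives $z\le1$ at the starting point. So $U$ is empty. This proves the first bound in (3.17), and the second follows from (3.10) and (3.11).

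By Lemma 3.5, $|P_{s\wedge\tau}|$ is bounded by the conditional expectation at time $s$ of $|P_\tau|+\int_t^\tau|F|$. Doob's inequality, (3.13), (3.14) and (3.17) give the first bound in (3.18). The second follows by integration, since $\overline m\le C\rho$. ∎

The next lemma bounds the growth of the exit cost in time. It is essential that the exponent exceeds $1/2$.

**Lemma 3.9.** *Let $\gamma=\frac12+\frac1{2q}$. For $0\le t<t+h\le T$ and $x\in\overline\Omega$,*

$$g(t+h,x)-g(t,x)\le C\big(vh+v^{1/q}h^\gamma\big).$$

*Proof.* We first show that, from any starting point,

$$\mathbb E_{t,x}\int_t^{(t+h)\wedge\tau}|\alpha|\,ds\le C(vh+\sqrt h).\tag{3.19}$$

Let $Z_s=(\rho(X_{s\wedge\tau})-\rho(x))^+$. Since $Z_s\le\rho(X_{s\wedge\tau})$, (3.17) bounds the drift of $Z^2$ by $C(1+vZ)$. Thus $y=\sup_{t\le s\le t+h}(\mathbb E_{t,x}Z_s^2)^{1/2}$ satisfies $y^2\le Ch(1+vy)$, and so $y\le C(vh+\sqrt h)$. Integrating (3.15) along the trajectory gives (3.19).

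Now work under $\mathbb P$. For $\theta\ge1$, let $S$ be the first time in $[t,\tau)$ at which $|P_s|\ge\theta K$, with $S=\infty$ if there is none. By (3.18), $\mathbb P(S<\infty)\le C/\theta$. Between $t$ and $S\wedge\tau$ we have $|\alpha|\le C\theta^{q-1}v$, by (3.10) and (3.11). The strong Markov property at $S$ and (3.19) give

$$\int_t^{t+h}\!\!\int|\alpha|\,m_s\,dx\,ds\le C\theta^{q-1}vh+\frac C\theta(vh+\sqrt h).$$

For $\theta=\max\{1,(v\sqrt h)^{-1/q}\}$, the right side is at most $C(vh+v^{1/q}h^\gamma)$.

Finally, let $e$ be the exit measure of Lemma 3.4. By (S3),

$$g(t+h,x)\le\psi(t+h,x,m_{t+h}+e).$$

The conclusion follows from (B2) and the first bound in (3.5). ∎

**Proposition 3.10.** *We have $K\le C$.*

*Proof.* Choose $\delta_0>0$ such that $|D\rho|=1$ on the strip $\{0\le\rho\le\delta_0\}$. Outside the strip, $(u-g)/\rho\le C$ by (3.13).

From a point $(t,x)$ in the strip, use the control $-aD\rho(X_s)$, where $a\ge a_0$ and $a_0\ge1$ is a large constant. Let $S$ be the minimum of $T$ and the exit time from the open strip. Until $S$, the process $\rho(X_s)$ has drift at most $-a/2$, and its martingale part is $\sqrt{2\sigma}$ times a Brownian motion. Optional stopping and the reflection principle give

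$$\mathbb E(S-t)\le\frac{2\rho(x)}a,\qquad\Pr(\rho(X_S)=\delta_0)\le\frac{\rho(x)}{\delta_0},\qquad\Pr(S-t>h)\le C\rho(x)\min\Big\{\frac1{\sqrt h},\frac1{ah}\Big\}.$$

Since $\frac12<\gamma<1$, integrating the last bound yields

$$\mathbb E(S-t)^\gamma\le C\rho(x)a^{1-2\gamma}=C\rho(x)a^{-1/q}.$$

The running cost of this control is at most $Caf(a)$. By Itô's formula and the equation for $u$,

$$u(t,x)\le Caf(a)\,\mathbb E(S-t)+\mathbb E\,g(S,X_S)+C\Pr(\rho(X_S)=\delta_0).$$

Itô's formula also gives $\mathbb E\,g(t,X_S)-g(t,x)\le Ca\,\mathbb E(S-t)$. We bound $g(S,X_S)-g(t,X_S)$ by Lemma 3.9. Altogether,

$$K\le C\big(f(a)+v/a+(v/a)^{1/q}\big)\le C_3\big(f(a)+v/a\big)\qquad\text{for all }a\ge a_0.$$

Fix $\delta\in(0,1)$ with $C_3\delta^{r-1}\le\frac12$. If $\delta v<a_0$, then $K=f(v)\le2a_0/\delta$. Otherwise take $a=\delta v$. Then $f(a)\le\delta^{r-1}K$ by (3.10), and so $K\le2C_3/\delta$. ∎

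### 3.4 Well-posedness of system (1.1)

**Proof of Theorem 2.2(a).** Let $E=C(\overline Q_T;\mathbb R^d)\times C([0,T];L^1(\Omega))$. Given $(p,m)\in E$ and $\lambda\in[0,1]$, set

$$\mu_t=\Gamma\Big(t,p(t,\cdot),\frac{m_t^+}{\max\{1,\|m_t^+\|_{L^1}\}}\Big).$$

Let $\widehat m$ be the density of the killed diffusion with initial law $\overline m$ and bounded drift $-\lambda D_pH(t,x,p;\mu_t)$. By Lemma 3.4 and (B2), the function $\widehat g=\psi(t,x,\widehat m_t)$ is Hölder in time with every exponent below $1$. By (L1), there is a unique $\widehat u\in\mathcal W(Q_T)$ such that

$$\partial_t\widehat u+\sigma\Delta\widehat u=\lambda H(t,x,p;\mu_t),\qquad\widehat u=\lambda\widehat g\ \text{ on }\Sigma_T\cup\{t=T\}.$$

Define $\mathcal T(p,m,\lambda)=(D\widehat u,\widehat m)$.

*Claim: $\mathcal T$ is compact and continuous.*

On bounded sets, Lemmas 3.2 and 3.4 together with (L1) and (L2) bound $D\widehat u$ and $\widehat m$ in a Hölder space. This gives compactness.

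Along a convergent sequence of arguments, the drifts and right-hand sides converge uniformly, by Lemma 3.2. Girsanov's theorem then gives convergence of $\widehat m$ in $C([0,T];L^1)$. Hence $\widehat g$ converges uniformly, and so does $\widehat u$ by the maximum principle. Compactness gives convergence of $D\widehat u$.

*Claim: the fixed points are bounded uniformly in $\lambda$.*

The map $\mathcal T(\cdot,\cdot,0)$ is constant. At a fixed point with $\lambda>0$, the triple $(\widehat u/\lambda,m,\mu)$ is a regular solution of the game with drift $\lambda b$. Indeed, that game has Hamiltonian $H(t,x,\lambda p;\nu)$, and Lemma 3.5 supplies the interior regularity. Its data satisfy (B) with the same $C_0$. Proposition 3.6 gives $\|p\|_\infty\le C$, and clearly $\|m_t\|_{L^1}\le1$.

By (L4), there is a fixed point for $\lambda=1$. It is a regular solution. ∎

**Proof of Theorem 2.2(b).** Take $\varepsilon_n\to0$. By part (a), there are regular solutions $(u^n,m^n,\mu^n)$ for $\mathcal L_{\varepsilon_n}$. By Lemma 3.8, Proposition 3.10 and (3.13),

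$$u^n\le g^n+C\rho,\qquad|Du^n|\le C\Big(\rho^{1-r}+\frac{\varepsilon_n}\rho\Big),\qquad|\alpha^n|\le\frac C\rho,\qquad\int_0^T\Lambda(\mu^n_t)dt\le C.\tag{3.20}$$

Here $\Lambda$ is the moment of the original order $r$.

*Claim 1: the laws are uniformly absolutely continuous.*

On the event $\{\sup_s|Du^n(s,X_s)|<R\}$, the Girsanov density of $\mathbb P^n$ coincides with the one for the drift $B^n\mathbf 1_{\{|Du^n|<R\}}$. This drift is bounded in terms of $R$ alone. By (3.18) and the Cauchy–Schwarz inequality, every event $G$ satisfies

$$\mathbb P^n(G)\le\frac CR+C_R\,\mathbb Q(G)^{1/2}.\tag{3.21}$$

The same holds for $\mathbb P^n_{t,x}$ and $\mathbb Q_{t,x}$, with $C$ depending on $x$.

*Claim 2: $u^n$ and $m^n$ converge along a subsequence.*

By (3.13), (3.20) and (L1), $u^n$ is bounded in $\mathcal W$ locally in $[0,T]\times\Omega$. By Lemma 3.5 and (L1), $Du^n$ is bounded in $\mathcal W$ locally in $[0,T)\times\Omega$. Along a subsequence, $(u^n,Du^n)\to(u,Du)$ locally uniformly in $[0,T]\times\Omega$, and $D^2u^n\to D^2u$ locally uniformly in $[0,T)\times\Omega$.

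The limit satisfies $|Du|\le C\rho^{1-r}$. Since $r<2$, the functions $u(t,\cdot)$ are uniformly Hölder continuous up to $\partial\Omega$. Hence $u\in C(\overline Q_T)$.

By (L2), a further subsequence of $m^n$ converges locally uniformly to some $m$. By (3.21), the mass near $\partial\Omega$ is small uniformly in $n$ and $t$. So $m^n\to m$ in $C([0,T];L^1)$, and $g^n\to g$ uniformly. It follows that $u(T,\cdot)=g(T,\cdot)$ and $u\le g$ on $\Sigma_T$.

*Claim 3: there is a flow $\mu$ for which item 1 of Definition 2.1 holds.*

By Fatou's lemma, $\liminf_n\Lambda(\mu^n_t)<\infty$ for a.e. $t$. Fix such a $t$, and take any subsequence along which $\Lambda(\mu^n_t)$ is bounded. It is tight; extract further so that $\mu^n_t\to\nu\in\mathcal M$.

For each $x$ the sequence $\alpha^n(t,x)$ is bounded. By (S2), each of its limit points minimizes $a\mapsto Du(t,x)\cdot a+\mathcal L(t,x,a;\nu)$. Thus $\alpha^n(t,x)\to\alpha^*(t,x,Du;\nu)$, and $\nu$ solves (2.2) for $p=Du(t,\cdot)$ and $m_t$. By Lemma 3.1, $\nu$ does not depend on the subsequence. Call it $\mu_t$, and put $\mu_t=0$ at the remaining times.

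The flow $\mu$ is Borel. Indeed, on the set where $\Lambda(\mu^n_t)\le R$ infinitely often, it is the limit along the successive indices with this property. Fatou's lemma gives $\int_0^T\Lambda(\mu_t)dt\le C$.

We have shown that, for every $t$, $x$ and $R$,

$$\big(|B^n-B|+|\ell^n-\ell|\big)(t,x)\,\mathbf 1_{\{\Lambda(\mu^n_t)\le R\}}\longrightarrow0.$$

The set $\{t:\Lambda(\mu^n_t)>R\}$ has measure at most $C/R$. So $(B^n,\ell^n)(\cdot,x)\to(B,\ell)(\cdot,x)$ in measure for every $x$, with bounds locally uniform in $x$. We may therefore pass to the limit in the time-integrated equation

$$\partial_tu^n+\sigma\Delta u^n+B^n\cdot Du^n+\ell^n=0.$$

*Claim 4: items 2 and 3 hold.*

Fix $(t,x)$. By (3.21) and the Dunford–Pettis theorem, the densities $d\mathbb P^n_{t,x}/d\mathbb Q_{t,x}$ are relatively weakly compact in $L^1$.

Up to $\tau_\delta$, the drifts are uniformly bounded and converge in measure. The densities restricted to $\mathcal F_{\tau_\delta}$ therefore converge in $L^1$ to the Girsanov density of $B$. Since $\tau_\delta\uparrow\tau$, these $\sigma$-fields generate that of the stopped paths. Hence $\mathbb P^n_{t,x}$ converges on every event to a probability $\mathbb P_{t,x}\ll\mathbb Q_{t,x}$, under which $X$ has drift $B$ on $[t,\tau)$. Integrating in $x$ identifies $m_t$ with the killed law and gives $\mathbb P\ll\mathbb Q$.

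Choose $C$ with $\ell^n+C\ge0$. For every $\delta$,

$$u^n(t,x)\ge\mathbb E^n_{t,x}\Big[\int_t^{\tau_\delta}(\ell^n+C)\,ds-C(\tau-t)+g^n(\tau,X_\tau)\Big].$$

Let $n\to\infty$ and then $\delta\to0$. We obtain

$$u(t,x)\ge\mathbb E_{t,x}\Big[\int_t^\tau\ell\,ds+g(\tau,X_\tau)\Big].$$

By (S2), $\mathbb E_{t,x}\int_t^\tau|\alpha|^r<\infty$. So the feedback is admissible, and $J(t,x,\alpha)\le u(t,x)$. Now (3.4) and $u\le g$ on $\Sigma_T$ force $u(\tau,X_\tau)=g(\tau,X_\tau)$ almost surely.

The first two bounds in (2.4) follow from (3.20). The third follows from (3.18), by passing to the limit on $[0,\tau_\delta)$ and letting $\delta\to0$. The last assertion of the theorem is Lemma 3.3. ∎

**Proof of Theorem 2.3.** *(a)* We follow the Lasry–Lions argument [20]. Take two solutions. Since $b$ does not depend on $\nu$, each equilibrium control is admissible in the other environment. Apply (3.4) in both environments, integrate against $\overline m$, add, and use (2.3). This gives

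$$\mathbb E^2\!\int_0^\tau\mathcal G^1(s,X_s,\alpha^2)\,ds+\mathbb E^1\!\int_0^\tau\mathcal G^2(s,X_s,\alpha^1)\,ds\le-(\mathbb E^1-\mathbb E^2)\big[(g^1-g^2)(\tau,X_\tau)\big].$$

Consider the last difference of expectations. The term $\psi_1$ contributes only at time $T$, and its contribution is nonnegative by assumption.

Let $y(t)=\int(m^1_t-m^2_t)$. This function is continuous, has bounded variation, and vanishes at $0$. The mass term contributes

$$\theta\Big(-\int_0^Ty\,dy+y(T)^2\Big)=\frac\theta2\,y(T)^2\ge0;$$

compare the treatment of rank-based rewards in [2].

Both gap terms therefore vanish, so $\alpha^1=\alpha^2$ along $\mathbb P^2$-almost every path, for a.e. time. Uniqueness in law gives $\mathbb P^1=\mathbb P^2$. Hence $m^1=m^2$ and $\mu^1=\mu^2$ a.e. Finally $u^1=u^2$, since both are the value function.

*(b)* The exponent $\beta>0$ may decrease from line to line. We know that $Du$ and $m$ are Hölder continuous, and we first show that $\mu$ is.

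For bounded $a\in A$,

$$\mathcal G(t,x,a)\ge c|a-\alpha(t,x)|^2.$$

To see this, insert $p'=Du+\delta(\alpha-a)$ in the inequality $H(p')\ge-p'\cdot b(a)-\mathcal L(a)$, with $\delta$ small, and use the local bound on $D_p^2H$.

Given times $t$ and $s$, put $\widetilde\nu=(\mathrm{Id},\alpha(s,\cdot))_\sharp m_t$. Then $\mathbf d(\widetilde\nu,\mu_s)\le C|t-s|^\beta$. Integrating $\mathcal G(t,x,\alpha(s,x))+\mathcal G(s,x,\alpha(t,x))$ against $m_t$ gives

$$2c\int|\alpha(t)-\alpha(s)|^2m_t\le-\int\big(\mathcal L(t,\cdot;\mu_t)-\mathcal L(t,\cdot;\widetilde\nu)\big)\,d(\mu_t-\widetilde\nu)+C|t-s|^\beta.$$

By (M), the right side is at most $C|t-s|^\beta$. So $\mu$ is Hölder continuous, and so are $B$ and $H(t,x,Du;\mu_t)$.

By (L2), $Dm$ is Hölder up to $\partial\Omega$ for positive times. The formula

$$\frac d{dt}\int\phi\,m_t=-\int_\Omega(\sigma Dm-Bm)\cdot D_y\phi-\sigma\int_{\partial\Omega}\phi\,Dm\cdot D\rho$$

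shows that $g\in C^{2+\beta,1+\beta/2}$ for positive times. The local Schauder estimate in (L1) gives the statement for $u$. Then $\operatorname{div}B$ is Hölder, and the same estimate gives it for $m$.

*(c)* Use the control $a=-b_0+2\sigma D\rho/\rho$, of the type used for state constraints in [19]. The generator $\mathcal A_0$ of the resulting process satisfies

$$\mathcal A_0(-\log\rho)=-\sigma\Big(\frac{|D\rho|^2}{\rho^2}+\frac{\Delta\rho}\rho\Big)\le C,$$

$$\mathcal A_0\rho^{2-r}=\sigma(2-r)\big((3-r)\rho^{-r}|D\rho|^2+\rho^{1-r}\Delta\rho\big)\ge c\rho^{-r}-C.$$

By the first inequality, the process never reaches $\partial\Omega$. By the second, $\mathbb E\int_t^T|a_s|^rds\le C$, uniformly in the starting point.

Lemma 3.3 gives $u(t,x)\le C-\kappa(T-t)$, with $C$ independent of $\kappa$. By continuity this holds on $\overline\Omega$. Since $g\ge-C_0$, we get $u<g$ when $\kappa(T-t)>C_*:=C+C_0$. By item 3 of Definition 2.1, almost no agent exits at such times. ∎

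## 4. Modeling applications

Let $\Theta(\nu)=\int\alpha\,d\nu$ be the mean control, and let $m$ denote the first marginal of $\nu$. We take $A=\mathbb R^d$, an initial density satisfying (B1), and

$$b=b_0(t,x;\nu)+\alpha,\qquad\psi=\Psi\big(t,x,m(\overline\Omega),(Q_1*m)(x)\big),$$

with $\Psi$ and $Q_1$ smooth. Then (B2) holds. If $Q_1\ge0$ and $\Psi$ is nondecreasing in its last two variables, then (S3) holds as well. This describes congested exits.

The drift $b_0$ may be a smooth convolution of $m$, as for the pedestrians of [3]. It may also be the refinancing drift $(1+R(\Theta(\nu)))x$ of [3], with $R$ bounded and continuous. Below, $\ell_0$ and $Q$ are smooth.

### 4.1 Refinancing and evacuation with unbounded controls

The two models of [3] have running costs of the form

$$\mathcal L=\ell_0(t,x)+(Q*m)(x)+M_1\,\alpha\cdot\Theta(\nu)+\varepsilon|\alpha|^2,\qquad\varepsilon>0,$$

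with $M_1>0$ for refinancing and $M_1<0$ for pedestrians who follow the crowd.

Assume only that $M_1>-\varepsilon$, and take $r=2$. Since $|\Theta|^2\le\Lambda$, conditions (B3) and (B6) hold. The unique maximizer is $\alpha^*=-(p+M_1\Theta)/(2\varepsilon)$. Equation (2.2) reduces to

$$\big(2\varepsilon+M_1m(\overline\Omega)\big)\Theta=-\int p\,dm,$$

which proves (B5). Theorem 2.2(a) gives a regular equilibrium for every horizon and every smooth bounded domain.

### 4.2 Subquadratic adjustment costs

Let $\Pi:\mathbb R^d\to\mathbb R^d$ be a bounded, continuous and monotone price function, in the spirit of [4]. Consider

$$\mathcal L=\ell_0(t,x)+(Q*m)(x)+\alpha\cdot\Pi(\Theta(\nu))+|\alpha|^r.$$

For measures with equal first marginals, the left side of (2.3) is $(\Pi(\Theta^1)-\Pi(\Theta^2))\cdot(\Theta^1-\Theta^2)\ge0$. Since $r>1$, the map $\Theta$ is continuous on each set $\{\Lambda\le R\}$. So (B3)–(B6), (S1) and (S2) hold.

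With congested exits, an equilibrium therefore exists for every $r>1$. It is unique if $b_0=0$, the kernel $Q$ is positive semidefinite, and $\psi=\psi_0(t,x)+\theta\,m(\overline\Omega)$ with $\theta\ge0$.

## 5. Appendix

Besides the Itô–Krylov formula for functions of class $W^{2,1}_{d+1}$ and bounded drifts [17, §2.10], we use the following classical facts.

**(L1)** [18, Ch. IV, §§5, 9, 10]. Let $h$ be bounded. Let $g$ be bounded in $C^2$ in space and Hölder in time with every exponent below $1$. Then
$$\partial_tu+\sigma\Delta u=h,\qquad u=g\ \text{ on }\Sigma_T\cup\{t=T\},$$
has a unique solution in $\mathcal W(Q_T)$, with the corresponding estimates. In particular, $u$ and $Du$ are Hölder on $\overline Q_T$. The $W^{2,1}_n$ estimates have local versions, with $h\in L^n$. If $h\in C^{\beta,\beta/2}$ and $g\in C^{2+\beta,1+\beta/2}$ on an open time interval, then $u\in C^{2+\beta,1+\beta/2}$ up to $\partial\Omega$ on its compact subintervals.

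**(L2)** [18, Ch. III, §§7, 8, 10], [22, Chs. IV, VI]. For a bounded Borel drift $B$ and $\overline m$ as in (B1), the killed diffusion has a density $m$, which is the weak solution of the Dirichlet Fokker–Planck problem. It is Hölder on $\overline Q_T$ and vanishes on $\Sigma_T$, with bounds depending on $\|B\|_\infty$. Since its mass is at most one, its Hölder norm on a compact subset of $[0,T]\times\Omega$ depends on $B$ only through a bound in a neighborhood of that set. If $B$ is Hölder, then $Dm$ is Hölder on $[t_1,T]\times\overline\Omega$ for every $t_1>0$.

**(L3)** We have $\mathbb Q_{t,x}(\tau-t>h)\le C\rho(x)h^{-1/2}$. Under $\mathbb Q_{t,x}$, the density of $\zeta$ at $t+h\le T$ is at most $C/h$. Both facts follow from the Gaussian bounds for the derivatives of the Dirichlet heat kernel [18, Ch. IV, §16]. Under $\mathbb Q$, the density of $\zeta$ on $[0,T]$ is bounded. Indeed, comparison with the first eigenfunction bounds the heat flow of $\overline m$ by $C\rho$, and hence bounds its boundary flux.

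**(L4)** (Leray–Schauder, [9, Theorem 11.6]). Let $E$ be a Banach space and let $\mathcal T:E\times[0,1]\to E$ be continuous and compact, with $\mathcal T(\cdot,0)$ constant. If the fixed points of $\mathcal T(\cdot,\lambda)$ are bounded uniformly in $\lambda$, then $\mathcal T(\cdot,1)$ has a fixed point.

The last lemma uses the classical Brownian motion conditioned to stay in an interval.

**Lemma 5.1.** *Let $W$ be a $d$-dimensional Brownian motion and $\delta>0$. There is an adapted process $\xi$, with $\mathbb E\int_t^T|\xi_s|^2ds\le C_\delta$, such that*
$$Y_s=\sqrt{2\sigma}(W_s-W_t)-\int_t^s\xi$$
*satisfies $|Y_s|\le\delta$ on $[t,T]$.*

*Proof.* Choose $a$ with $\pi\sqrt d/(2a)\le\delta$. In each coordinate, solve

$$dY=-2\sigma a\tan(aY)\,ds+\sqrt{2\sigma}\,dW,\qquad Y_t=0,$$

in the interval $|Y|<\pi/(2a)$. The generator maps the nonnegative function $-\log\cos(ay)$ to $\sigma a^2(1-\tan^2(ay))$. By localization, $Y$ never reaches the endpoints, and $\mathbb E\int_t^T\tan^2(aY_s)\,ds\le T$. Take $\xi=2\sigma a\tan(aY)$ in each coordinate. ∎
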